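# Weingarten Map Estimation from Exact Tangent Spaces and Noisy Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the Weingarten map of a submanifold when each sample point comes with its exact tangent space, while its position carries Gaussian noise of fixed variance. From positions alone, the error decays at best logarithmically. We show that with tangent spaces the local minimax rate is governed by an algebraic invariant $\nu$ of the second fundamental form. For $m$-dimensional $C^k$ submanifolds with $k>m/2+2$, the mean square error has order $1/n$ if and only if $\nu=0$. This is the generic case in codimension at least three when $m\ge2$. For $\nu\ge1$ the rate is $n^{-(2k-4)/(2k-2+\nu)}$ under a semisimplicity condition. This condition cannot be dropped: at parabolic points of surfaces in $\mathbb R^4$ we have $\nu=1$, but the effective dimension is $3/2$. One estimator attains all the upper bounds.

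## 1 Introduction

The Weingarten map describes how the normal spaces of a submanifold turn, and it determines the mean and sectional curvatures. Cao, Li, Sun, Assadi and Zhang [5] estimate it by regressing differences of normals on differences of positions. They prove a mean square error bound $O(n^{-4/(m+4)})$ assuming exact tangent spaces. Separately, they test their method on points perturbed by Gaussian noise.

We ask what happens when these two settings are combined. *If the tangent spaces are exact and the positions are noisy, how well can the Weingarten map be estimated?* This is an idealization of scanning systems in which normals and positions come from different measurements and the normals resolve much finer detail [15].

Without tangent spaces, fixed Gaussian noise is very costly. Genovese et al. [11] proved a logarithmic lower bound for estimating the manifold. Aamari and Levrard [1] estimate the second fundamental form under bounded noise that vanishes as $n$ grows. Chen, Li and Yao [6] allow Gaussian noise of variance $\sigma^2$, but their error bound contains a term of order $\sigma^2$. Aizenbud and Sober [2] obtain polynomial rates for points and tangent spaces when the noise is uniform in a tube.

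Exact tangent spaces reveal the Gauss image of the manifold. How far this image determines the manifold is a classical question, studied by Aminov [3] and Borisenko [4] among others. We need a quantitative version of it, for a Gauss image known only at random points.

### 1.1 Our Contribution

Let $\nu$ be the largest dimension of a common kernel of the Weingarten maps $A_\xi$, as $\xi$ ranges over a hyperplane of the normal space. Put
$$\varrho_r(n)=n^{-\frac{2k-4}{2k-2+r}}.$$
Theorem 1 gives the following local minimax rates for the mean square error.

| Second fundamental form | Rate |
|---|---|
| $\nu=0$ | $1/n$ |
| $\nu\ge1$, semisimple (for instance, some $A_\xi$ is definite) | $\varrho_\nu(n)$ |
| parabolic point of a surface in codimension $\ge2$ | $\varrho_{3/2}(n)$, up to a logarithmic factor |
| all $A_\xi$ have a common null vector | at best logarithmic |

These cases include an open dense set of second fundamental forms in every dimension and codimension. For curves and surfaces they are exhaustive. In particular, raising the codimension generically makes the problem easier.

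**Outlines.** Section 2 describes the estimator, and Section 3 proves the upper and lower bounds. Section 4 treats generic submanifolds and surfaces. Section 5 discusses limitations. The appendix proves the estimate behind the exponent $3/2$.

## 2 Algorithm Description

As in [5], we fix a point of the manifold and a basis of its tangent space. We take this point as the origin and write the manifold as the graph of
$$F:\mathbb B_\rho\subset\mathbb R^m\to\mathbb R^c,\qquad F(0)=0,\quad DF(0)=0,$$
where $\mathbb B_\rho$ is the closed ball of radius $\rho$. The Weingarten maps at the origin are $A_\alpha=D^2F_\alpha(0)$, $\alpha=1,\dots,c$. We observe
$$Y_i=(x_i,F(x_i))+\sigma Z_i,\qquad T_i=DF(x_i),\qquad i=1,\dots,n. \tag{2.1}$$
The $x_i$ are unobserved and i.i.d. with an unknown law $\mu$. The $Z_i$ are independent standard Gaussian vectors, and $\sigma>0$ is fixed. Knowing $T_i$ is the same as knowing the tangent space.

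Fix symmetric $m\times m$ matrices $H=(H_1,\dots,H_c)$ and an integer $k>m/2+2$, and put $s=k-1$. Let $\mathcal F(H)$ be the class of pairs $(F,\mu)$ such that $F\in C^k$,
$$\sup|D^2F-H|\le\varepsilon,\qquad \sup|D^jF|\le L\quad(3\le j\le k), \tag{2.2}$$
and $\mu$ has density at least $f_0$ on $\mathbb B_{\rho/2}$. Here $\rho,L>0$ and $0<f_0\le1/\operatorname{vol}\mathbb B_\rho$ are arbitrary, and $\varepsilon>0$ is small depending only on $H$. Every $C^k$ submanifold with Weingarten maps $H$ at a point satisfies (2.2) on a small enough patch.

All matrix norms are Frobenius norms. Implied constants may depend on $\sigma$ and the parameters of the class, but not on $F$, $\mu$ or $n$. Constants in $O(\varepsilon)$ depend only on $H$.

**Definition 1.** Write $H_\xi=\sum_\alpha\xi_\alpha H_\alpha$. For a unit vector $\eta\in\mathbb R^c$ let
$$V_\eta=\{v\in\mathbb R^m:H_\xi v=0\text{ for all }\xi\perp\eta\},\qquad \nu=\max_\eta\dim V_\eta .$$

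- $H$ is *nondegenerate* if $\bigcap_\alpha\ker H_\alpha=0$, and *degenerate* otherwise.
- $H$ is *semisimple* if some $H_0=H_{\xi_0}$ is invertible and $\mathbb R^m$ is a direct sum of irreducible invariant subspaces of the family $H_0^{-1}H_\alpha$.
- $H$ is *parabolic* if $m=2$ and, in suitable linear coordinates, the quadratic forms $H_\alpha$ span the same space as $xy$ and $x^2$.

The number $\nu$ is the $(c-1)$-nullity of do Carmo and Dajczer [7]. Note that
$$v\in V_\eta\iff H_\alpha v=\eta_\alpha H_\eta v\ \text{ for all }\alpha. \tag{2.3}$$
If $\nu=0$, or $H$ is semisimple or parabolic, then $H$ is nondegenerate.

**Example 1.** If some $H_0$ is definite, the matrices $H_0^{-1}H_\alpha$ are self-adjoint for the inner product $\pm H_0$. Hence $H$ is semisimple. This covers every submanifold of a sphere. The product $\mathbb S^r\times(\mathbb S^1)^{m-r}$, with $1\le r\le m$, has $\nu=r$.

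A regression of normals on noisy positions has errors in its regressors. We therefore regress positions on tangent spaces. For nondegenerate $H$, define
$$U(x)=\Big(\sum_\alpha H_\alpha^2\Big)^{-1}\sum_\alpha H_\alpha\nabla F_\alpha(x).$$
Each $u_i=U(x_i)$ is a known function of $T_i$. Let $\Omega$ be the closed coordinate cube inscribed in $\mathbb B_{\rho/4}$.

**Proposition 1.** *The map $U$ is injective, and $\phi=U^{-1}$ maps $\Omega$ into $\mathbb B_{\rho/2}$. Put $G_\alpha=\nabla F_\alpha\circ\phi$ and $J_\alpha=DG_\alpha$. Then $\phi$ and $G$ have $C^s$ norms at most a constant $C_0$, with $D\phi=I+O(\varepsilon)$ and $J_\alpha=H_\alpha+O(\varepsilon)$. Moreover,*
$$A_\alpha=J_\alpha(0)\,D\phi(0)^{-1},\qquad \mathcal L\phi=0, \tag{2.4}$$
*where $\mathcal L\psi=\big(J_\alpha^{\rm t}D\psi-(D\psi)^{\rm t}J_\alpha\big)_\alpha$.*

*Proof.* We have $U(0)=0$ and $DU=I+O(\varepsilon)$ on a convex set. Thus $U$ is injective and $U(\mathbb B_{\rho/2})\supset\mathbb B_{\rho/4}$. The bounds follow from the inverse function theorem. The chain rule gives $J_\alpha=(D^2F_\alpha\circ\phi)D\phi$. This proves the formula for $A_\alpha$ and shows that $J_\alpha^{\rm t}D\phi$ is symmetric. ∎

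Thus the symmetry of the Weingarten maps becomes a *linear* differential equation for the regression function $\phi$. Its coefficients can be learned from the tangent spaces alone. Let $\mathcal I=\{i:u_i\in\Omega\}$ and $\delta=n^{-2/(2m+1)}$.

**Gauss Image Fitting.** Choose $\widehat G$ with $\|\widehat G\|_{C^s}\le C_0$ and $|\widehat G(u_i)-G(u_i)|\le\delta^s$ for $i\in\mathcal I$. The values $G(u_i)$ are observed. Define $\widehat J$ and $\widehat{\mathcal L}$ from $\widehat G$, and put
$$\|\psi\|_*=\|\psi\|_{C^s(\Omega)}+\sqrt n\,\|\widehat{\mathcal L}\psi\|_{C^{1/4}(\Omega)}.$$

**Reverse Regression.** For each entry $(j,l)$, choose weights $w_i\in\mathbb R^m$ that minimize, to within $1/n$, the convex function
$$\sup_{\|\psi\|_*\le1}\Big|\partial_l\psi^j(0)-\sum_{i\in\mathcal I}w_i\cdot\psi(u_i)\Big|+\Big(\sum_{i\in\mathcal I}|w_i|^2\Big)^{1/2}. \tag{2.5}$$
Form the matrix with entries $\sum_iw_i\cdot Y_i^\top$, where $Y_i^\top$ consists of the first $m$ coordinates of $Y_i$. Let $\widehat B$ be its projection onto $\{B:|B-I|\le1/2\}$. The estimator is
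$$\widehat A_\alpha=\widehat J_\alpha(0)\,\widehat B^{-1}. \tag{2.6}$$

**Remark 1.** To make the estimator measurable, take the first admissible element of a fixed countable dense set at each choice. Criterion (2.5) follows Donoho's construction of minimax linear estimators [8]. It has the same form whatever the type of $H$.

## 3 Convergence Rate

### 3.1 Statistical Modeling

The minimax mean square error is
$$R_n(H)=\inf_{\widetilde A}\ \sup_{(F,\mu)\in\mathcal F(H)}\mathbb E\sum_\alpha|\widetilde A_\alpha-A_\alpha|^2 .$$
The upper bounds rest on deterministic inequalities for $\psi\in C^s(\Omega,\mathbb R^m)$. Put
$$N(\psi)=\|\psi\|_{L^2(\Omega)}+\|\mathcal L\psi\|_{C^{1/4}(\Omega)}.$$
The inequalities, which must hold uniformly over the class, are
$$|D\psi(0)|\lesssim N(\psi) \tag{E}$$
and, for a parameter $r>0$,
$$|D\psi(0)|\lesssim h^{s-1}\|\psi\|_{C^s}+h^{-1-r/2}N(\psi)\qquad(0<h\le1). \tag{S$_r$}$$

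### 3.2 Mean Square Error

Write $|g|_n^2=\sum_{i\in\mathcal I}|g(u_i)|^2$. Square brackets denote Hölder seminorms.

**Lemma 1.** *With probability $1-O(1/n)$, every $g\in C^s(\Omega)$ satisfies*
$$\|g\|_{L^2}\lesssim n^{-1/2}\big(|g|_n+\|g\|_{C^s}\big),\qquad \|Dg\|_{C^{1/4}}\lesssim n^{-1/2}\Big(\delta^{-s}\max_{i\in\mathcal I}|g(u_i)|+\|g\|_{C^s}\Big).$$

*Proof.* In the open unit cube, fix a unisolvent set for polynomials of degree less than $s$. Surround its points by disjoint balls, so small that interpolation at one point from each ball is uniformly bounded. Tile $\Omega$ by cubes $Q$ of side comparable to $\delta$, and copy these balls into each cube.

The density of $u_i$ is bounded below on $\Omega$, and $n\delta^m=n^{1/(2m+1)}$. By the Chernoff bound, with probability $1-O(1/n)$ every ball $\beta$ contains $\gtrsim n\delta^m$ points. Taylor's theorem then gives
$$\delta^j\sup_Q|D^jg|\lesssim\max_{\beta\subset Q}\min_{u_i\in\beta}|g(u_i)|+\delta^s\|g\|_{C^s},\qquad j=0,1,2.$$
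Since $2k\ge m+5$, we have $\delta^{s-5/4}\le n^{-1/2}$.

For the first claim, take $j=0$, bound each squared minimum by the mean over $\beta$, and sum over $Q$. For the second, use $[Dg]_{1/4}\lesssim\|Dg\|_\infty^{3/4}\|D^2g\|_\infty^{1/4}$. ∎

**Lemma 2.** *The mean square error of (2.6) is $O(1/n)$ under* (E)*, and $O(\varrho_r(n))$ under* (S$_r$).

*Proof.* The estimator is bounded, so the exceptional event of Lemma 1 contributes $O(1/n)$. Condition on the $x_i$ outside this event. Lemma 1 applied to $\widehat G-G$ gives $\|\widehat J-J\|_{C^{1/4}}\lesssim n^{-1/2}$. Since $\mathcal L\phi=0$, we obtain
$$\|\phi\|_*\lesssim1,\qquad N(\psi)\lesssim n^{-1/2}\big(\|\psi\|_*+|\psi|_n\big).$$
Under (E), put $e_n=n^{-1/2}$. Under (S$_r$), take $h=n^{-1/(2s+r)}$ and put $e_n=h^{s-1}=\varrho_r(n)^{1/2}$. In both cases
$$|\partial_l\psi^j(0)|\lesssim e_n\big(\|\psi\|_*+|\psi|_n\big).$$

By Hahn–Banach, the functional $(\psi,(\psi(u_i))_i)\mapsto\partial_l\psi^j(0)$ extends to $(C^s,\|\cdot\|_*)\oplus\ell^2$ with norm $O(e_n)$. Its $\ell^2$ component is a weight vector for which (2.5) is $O(e_n)$.

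Now $Y_i^\top=\phi(u_i)+\sigma Z_i^\top$, and the chosen weights depend only on the tangent spaces. So $\sum_iw_i\cdot Y_i^\top$ has bias $O(e_n)$ and variance $O(e_n^2)$. Projection does not increase the distance to $D\phi(0)$. Formula (2.4) finishes the proof. ∎

The next lemma is a standard local estimate for elliptic systems.

**Lemma 3.** *Let $\mathcal E_0$ be a linear map on $\mathbb R^{m\times m}$ whose kernel contains no matrix of rank one. Let $\mathcal E(u)$ be continuous and uniformly close enough to $\mathcal E_0$. For $g\in C^1(\Omega,\mathbb R^m)$, a ball $\mathbb B=\mathbb B(z,t)\subset\Omega$ and $\theta>0$,*
$$|g(z)|+t^{1/2}[g]_{1/2,\mathbb B(z,t/2)}\le\theta\sup_{\mathbb B}|g|+C_\theta t^{-m/2}\|g\|_{L^2}+Ct\sup_{\mathbb B}|\mathcal E Dg|.$$

*Proof.* For $\zeta\ne0$, the map $v\mapsto\mathcal E_0(v\zeta^{\rm t})$ is injective. For compactly supported $g$, the derivative $Dg$ is therefore obtained from $\mathcal E_0Dg$ by a Fourier multiplier that is homogeneous of degree zero and smooth off the origin. The Calderón–Zygmund and Schauder estimates for such multipliers give
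$$\|Dg\|_{L^{2m}}\le C\|\mathcal E_0Dg\|_{L^{2m}},\qquad [Dg]_{1/4}\le C[\mathcal E_0Dg]_{1/4}. \tag{3.1}$$
By absorption, the first inequality also holds with $\mathcal E$. Apply it to $g$ times a cutoff adapted to $\mathbb B$. Morrey's inequality bounds the left side of the claim by
$$Ct\sup_{\mathbb B}|\mathcal EDg|+Ct^{-1/2}\|g\|_{L^{2m}(\mathbb B)}.$$
Finally, $t^{-1/2}\|g\|_{L^{2m}(\mathbb B)}\le(t^{-m/2}\|g\|_{L^2})^{1/m}(\sup_{\mathbb B}|g|)^{1-1/m}$, and Young's inequality applies. ∎

**Lemma 4.** *(a) If $H$ is nondegenerate,* (S$_m$) *holds. (b) If $\nu=0$,* (E) *holds. (c) If $H$ is semisimple and $\nu\ge1$,* (S$_\nu$) *holds.*

*Proof.* Part (a) follows from Taylor's theorem on $h\Omega$ and the equivalence of norms on polynomials of degree less than $s$.

For the other parts we use an absorption principle. Suppose that, for each $\theta>0$, all sufficiently small balls $\mathbb B(z,t)\subset\Omega$ satisfy
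$$|\psi(z)|\le\theta\sup_{\mathbb B(z,t)}|\psi|+C_\theta t^{-m/2}\Lambda. \tag{3.2}$$
Then $\sup_{\Omega/2}|\psi|\lesssim\Lambda$. To see this, let $d(z)=\operatorname{dist}(z,\partial\Omega)$ and $M=\sup d^{m/2}|\psi|$. Take $\theta=2^{-m/2-1}$ and $t=b\,d(z)$ with a small constant $b\le1/2$. Then $M\le M/2+C\Lambda$.

(b) If every $H_\alpha v\zeta^{\rm t}$ is symmetric, with $v,\zeta\ne0$, then every $H_\alpha v$ is a multiple of $\zeta$. This forces $\nu\ge1$. So Lemma 3 applies with $\mathcal ED\psi=\mathcal L\psi$, and gives (3.2) with $\Lambda=N(\psi)$. A second application gives $\|\psi\|_{C^{1/2}(\Omega/4)}\lesssim N(\psi)$.

Let $g=\chi\psi$, where $\chi$ is a cutoff supported in $\Omega/4$ and equal to one near $0$. Then $\|g\|_\infty+[\mathcal Lg]_{1/4}\lesssim N(\psi)$. By (3.1),
$$[Dg]_{1/4}\le CN(\psi)+O(\varepsilon)[Dg]_{1/4}+C\|Dg\|_\infty .$$
The interpolation inequality $\|Dg\|_\infty\le\theta[Dg]_{1/4}+C_\theta\|g\|_\infty$ now yields (E).

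(c) We split $\psi$ into one elliptic component and several components that are nearly constant in at least $m-\nu$ directions. Write $\approx$ for equality up to $O(|\psi|+|\mathcal L\psi|)$.

*The splitting.* Put $J_0=\sum_\alpha\xi_{0,\alpha}J_\alpha$, and define $\mathcal L_0\psi$ from the components $\mathcal L_\alpha\psi$ in the same way. Set
$$K_\alpha=(J_0^{\rm t})^{-1}J_\alpha^{\rm t},\qquad \widetilde K_\alpha=J_0^{-1}J_\alpha .$$
Both are within $O(\varepsilon)$ of $K^0_\alpha=H_0^{-1}H_\alpha$. Direct multiplication shows that
$$J_0^{\rm t}\big(K_\alpha D\psi-D\psi\,\widetilde K_\alpha\big)=\mathcal L_\alpha\psi-(\mathcal L_0\psi)\widetilde K_\alpha .$$
Hence $K_\alpha D\psi\approx D\psi\,\widetilde K_\alpha$.

By (2.3), the real common eigenspaces $V_1,\dots,V_l$ of the $K_\alpha^0$ are exactly the nonzero spaces $V_\eta$. Semisimplicity gives
$$\mathbb R^m=V_0\oplus V_1\oplus\dots\oplus V_l,$$
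where $V_0$ is the sum of the irreducible subspaces of dimension at least two. The projections of this decomposition are sums of isotypic projections. By the double centralizer theorem, they lie in the algebra generated by the $K^0_\alpha$. So there is a noncommutative polynomial $\Theta$ such that $\Theta(K^0)$ acts on $V_j$ as multiplication by $j$.

Let $P_j(u)$ and $\widetilde P_j(u)$ be the Riesz projections of $\Theta(K(u))$ and $\Theta(\widetilde K(u))$ for the disc $|\lambda-j|<1/2$. They are real, bounded in $C^1$, and within $O(\varepsilon)$ of the projection onto $V_j$. Also $\sum_jP_j=I$. We have $\Theta(K)D\psi\approx D\psi\,\Theta(\widetilde K)$, and the same relation follows for the resolvents. Integrating around each disc gives
$$P_jD\psi\approx D\psi\,\widetilde P_j. \tag{3.3}$$
Put $\psi_j=P_j\psi$ and $\Lambda=h^s\|\psi\|_{C^s}+h^{-\nu/2}N(\psi)$. We bound each $|\psi_j(z)|$ by the right side of (3.2).

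*The component $\psi_0$.* Define
$$\mathcal EB=\Big((I-P_0)B,\ \big(P_0K_\alpha B-B\widetilde K_\alpha\widetilde P_0\big)_\alpha\Big).$$
We have $D\psi_0\approx P_0D\psi$ and
$$P_0K_\alpha P_0D\psi\approx P_0K_\alpha D\psi\,\widetilde P_0\approx P_0D\psi\,\widetilde K_\alpha\widetilde P_0 .$$
Therefore $\mathcal ED\psi_0\approx0$. When $J=H$, a rank-one matrix $v\zeta^{\rm t}$ in the kernel of $\mathcal E$ would make $v$ a common eigenvector in $V_0$. There is no such vector, so Lemma 3 gives the required bound for small $t$.

*The components $\psi_j$, $j\ge1$.* Let $r=\dim V_j\le\nu$. Take a basis $e_1,\dots,e_{m-r}$ of $\bigoplus_{i\ne j}V_i$ and define vector fields $X_a=(I-\widetilde P_j)e_a$. By (3.3), the derivatives of $\psi_j$ along these fields satisfy $X_a\psi_j\approx0$.

For $v\in V_j$ with $|v|\le bht$, and $\tau\in\mathbb R^{m-r}$ with $|\tau|\le bt$, compose the flows:
$$\Psi(v,\tau)=e^{\tau_{m-r}X_{m-r}}\cdots e^{\tau_1X_1}(z+v).$$
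For a small constant $b$, all these paths stay in $\mathbb B(z,t)$. The derivative of $\Psi$ differs by $O(\varepsilon)+O(t)$ from the isomorphism $(v,\tau)\mapsto v+\sum\tau_ae_a$. Thus $\Psi$ is injective, with Jacobian bounded above and below.

Integrate $\psi(z+v)$ against a kernel on $V_j$ at scale $bht$, with integral one and vanishing moments of orders $1,\dots,s-1$. Since $P_j$ is Lipschitz, this gives
$$|\psi_j(z)|\lesssim\operatorname*{avg}_v|\psi_j(z+v)|+t\sup_{\mathbb B(z,t)}|\psi|+h^s\|\psi\|_{C^s}.$$
Integration along the flows gives
$$|\psi_j(z+v)|\lesssim|\psi(\Psi(v,\tau))|+t\sup_{\mathbb B(z,t)}|\psi|+tN(\psi).$$
The parameter set has volume comparable to $h^rt^m$. By Cauchy–Schwarz, the average of $|\psi\circ\Psi|$ is $O(h^{-r/2}t^{-m/2}\|\psi\|_{L^2})$. This is the required bound.

We conclude that $\sup_{\Omega/2}|\psi|\lesssim\Lambda$. Taylor's theorem gives $|D\psi(0)|\lesssim h^{-1}\sup_{\Omega/2}|\psi|+h^{s-1}\|\psi\|_{C^s}$, and (S$_\nu$) follows. ∎

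Near a parabolic $H$, the equation $\mathcal L\psi=0$ can change between elliptic and hyperbolic type, and there is no such splitting. The appendix proves the following substitute.

**Lemma 5.** *If $H$ is parabolic,* (S$_{3/2}$) *holds.*

### 3.3 Lower Bounds

We compare manifolds that have the same tangent spaces at corresponding points. Such pairs are classically related by a Combescure transformation. We use Le Cam's two-point inequality: if the total variation distance between two sample laws stays bounded away from one, the minimax risk is at least a constant times the squared distance between the two parameters.

**Lemma 6.** *Let $H$ be nondegenerate. Let $F$ be a fixed polynomial map with $F(0)=0$, $DF(0)=0$ and $D^2F(0)=H$, satisfying (2.2) strictly on $\mathbb B_{2\rho}$. Suppose that smooth maps $\psi$ and $W$ on $\mathbb B_{2\rho}$, depending on $n$, vanish at $0$ and satisfy*
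$$\nabla W_\alpha=(D^2F_\alpha)\psi,\qquad\|\psi\|_{C^s}\lesssim1,\qquad\|\psi\|_{L^2}^2+\|W\|_{L^2}^2\lesssim1/n .$$
*Then $R_n(H)\gtrsim|D\psi(0)|^2$.*

*Proof.* Multiply $\psi$ and $W$ by a small constant. Then $\Phi=\mathrm{id}+\psi$ is a diffeomorphism onto its image, and
$$\Phi(\mathbb B_{2\rho})\supset\mathbb B_\rho\supset\Phi(\mathbb B_{3\rho/4})\supset\mathbb B_{\rho/2}.$$
Define $\widetilde F$ by $\widetilde F\circ\Phi=F+(DF)\psi-W$. Differentiation gives
$$D\widetilde F\circ\Phi=DF .$$
So $\widetilde F$ is close to $F$ in $C^k$, and $D^2\widetilde F_\alpha(0)=H_\alpha(I+D\psi(0))^{-1}$. By nondegeneracy, $|D^2\widetilde F(0)-H|\gtrsim|D\psi(0)|$.

Let $\mu$ be uniform on $\mathbb B_{3\rho/4}$. Both $(F,\mu)$ and $(\widetilde F,\Phi_*\mu)$ belong to $\mathcal F(H)$. Generate an observation from each using the same $x\sim\mu$. The tangent spaces agree, and the Gaussian means differ by $(\psi,(DF)\psi-W)$. The Kullback–Leibler divergence between the two samples is thus at most
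$$\frac n{2\sigma^2}\int\big(|\psi|^2+|(DF)\psi-W|^2\big)\,d\mu\le1 .$$
Pinsker's and Le Cam's inequalities finish the proof. ∎

Write $Q_\alpha(x)=\frac12x^{\rm t}H_\alpha x$.

**Lemma 7.** *If $H$ is nondegenerate, then $R_n(H)\gtrsim1/n$. If also $\nu\ge1$, then $R_n(H)\gtrsim\varrho_\nu(n)$. If $H$ is parabolic, then $R_n(H)\gtrsim\varrho_{3/2}(n\log n)$.*

*Proof.* For the first claim, apply Lemma 6 with $F=Q$, $\psi=n^{-1/2}x$ and $W=n^{-1/2}Q$.

For the second, keep $F=Q$ and choose $\eta$ with $\dim V_\eta=\nu$. By (2.3) and nondegeneracy, $H_\eta$ is injective on $V_\eta$. Let $\pi$ be the orthogonal projection onto $H_\eta V_\eta$. Let $w_0$ be a smooth compactly supported function on that space, equal to $|z|^2$ near $0$. Put
$$w(x)=h^kw_0(\pi x/h),\qquad\psi=(H_\eta|_{V_\eta})^{-1}\nabla w,\qquad W_\alpha=\eta_\alpha w .$$
Then $H_\alpha\psi=\nabla W_\alpha$ by (2.3). Moreover $\|\psi\|_{C^s}\lesssim1$, $|D\psi(0)|\asymp h^{k-2}$, and the squared $L^2$ norms are $O(h^{2k-2+\nu})$. Take $h=n^{-1/(2k-2+\nu)}$.

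For the third, make linear changes of the tangent and normal coordinates so that $Q=(xy,x^2/2,0,\dots,0)$. The equation in Lemma 6 is covariant under such changes. For a small fixed $b>0$, take
$$F=\big(xy,\ x^2/2+b^2y^4/12,\ 0,\dots,0\big).$$
Every solution of $v_{yy}=b^2y^2v_{xx}$ gives a solution of that equation, namely
$$\psi=(v_{xy},v_{xx}),\qquad W=(v_x-v_x(0),\ v_y,\ 0,\dots,0).$$

Let $E$ be the even solution of $E''+z^2E=0$ with $E(0)=1$. It is a multiple of $|z|^{1/2}J_{-1/4}(z^2/2)$, where $J_{-1/4}$ is the Bessel function. Bessel asymptotics and the equation give $|E^{(j)}(z)|\lesssim(1+|z|)^{j-1/2}$. Choose
$$v(x,y)=h^{k+1}\int_1^2\sin(tx/h)\,E\big(\sqrt{bt/h}\;y\big)\,dt .$$
This function solves $v_{yy}=b^2y^2v_{xx}$ and is bounded in $C^{k+1}$ on bounded sets. It is odd in $x$ and even in $y$, so $\psi(0)=0$ and $W(0)=0$. Also $|D\psi(0)|\ge|v_{xxx}(0)|\gtrsim h^{k-2}$. Plancherel's theorem in $x$ gives
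$$\|\psi\|_{L^2}^2+\|W\|_{L^2}^2\lesssim h^{2k}+h^{2k-1}\int_{|y|\le C}\frac{dy}{1+|y|/\sqrt h}\lesssim h^{2k-1/2}\log(1/h).$$
Take $h=(n\log n)^{-1/(2k-1/2)}$. ∎

The last lemma uses moment matching. Its assertion about positions alone is a curvature analogue of [11], included for comparison.

**Lemma 8.** *If $H$ is degenerate, then $R_n(H)\gtrsim(\log n)^{-(2k-4)}$. If the $T_i$ are not observed, the same bound holds for every $H$.*

*Proof.* In the degenerate case, rotate so that $H_\alpha e_1=0$ for all $\alpha$. Put $l=\lceil\log n\rceil$, $h=\rho/(4\pi l)$ and $w(\theta)=\sin^2\theta\cos\theta$. For a small constant $b$, the maps
$$F_\pm=Q\pm\big(bh^kw(x^1/h),0,\dots,0\big)$$
satisfy (2.2) and vanish to first order at $0$. Their Hessians at $0$ differ by an amount comparable to $h^{k-2}$.

Sample $x=x^\circ+(\zeta_1+\dots+\zeta_l)e_1$, where $x^\circ$ is uniform on $\mathbb B_{3\rho/4}$, the $\zeta_i$ are uniform on $[-\pi h,\pi h]$, and all are independent. This law is admissible. Let $\theta=x^1/h$ modulo $2\pi$. For integers $a\ne0$ and $0\le j<l$,
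$$\mathbb E\big[(x^1)^je^{ia\theta}\mid x^\circ\big]=0,$$
because each monomial in the expansion of $(x^1)^j$ omits some $\zeta_i$, and $\mathbb Ee^{ia\zeta_i/h}=0$. Hence $\theta$ is uniform and independent of $x^\circ$. Moreover, given $(x^\circ,\theta)$, the moments of $(x,Q(x))$ of degree less than $l/2$ do not depend on $\theta$.

Let $\varphi$ be the density of $\sigma Z$. If two laws on a ball of radius $R$ share these moments, their convolutions with $\varphi$ are at $L^1$ distance at most
$$2\Big(\sum_{j\ge l/2}\frac{(R/\sigma)^{2j}}{j!}\Big)^{1/2}=o(1/n).$$
This follows from Cauchy–Schwarz and the identity $\int\varphi(y-z)\varphi(y-z')\varphi(y)^{-1}dy=e^{z\cdot z'/\sigma^2}$.

Put $O=(x,Q(x))+\sigma Z$. The laws of $(O,x^\circ,\theta)$ and $(O,x^\circ,\theta+\pi)$ are then at total variation distance $o(1/n)$. Since $w(\theta+\pi)=-w(\theta)$, a single map sends these triples to the noisy positions under $F_+$ and $F_-$ respectively. In the degenerate case $DQ(x)=DQ(x^\circ)$, so a single map produces the tangent spaces as well. Le Cam's inequality applies. ∎

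Combining Lemmas 2, 4, 5, 7 and 8 gives the main result.

**Theorem 1.** *Consider model (2.1) with fixed $\sigma>0$, an integer $k>m/2+2$, and $\varepsilon>0$ sufficiently small depending on $H$. As $n\to\infty$, the following hold.*

1. *If $\nu=0$, then $R_n(H)\asymp1/n$.*
2. *If $H$ is nondegenerate and $\nu\ge1$, then $\varrho_\nu(n)\lesssim R_n(H)\lesssim\varrho_m(n)$. If $H$ is also semisimple, then*
$$R_n(H)\asymp n^{-\frac{2k-4}{2k-2+\nu}} .$$
3. *If $H$ is parabolic, then*
$$(n\log n)^{-\frac{2k-4}{2k-1/2}}\lesssim R_n(H)\lesssim n^{-\frac{2k-4}{2k-1/2}} .$$
4. *If $H$ is degenerate, then $R_n(H)\gtrsim(\log n)^{-(2k-4)}$.*

*The estimator (2.6) attains every upper bound above. In particular, the risk decays polynomially if and only if $H$ is nondegenerate, and it has order $1/n$ if and only if $\nu=0$.*

### 3.4 Comparison with Other Estimators

The bound $O(n^{-4/(m+4)})$ in [5] requires exact positions as well as exact tangent spaces. When $\nu=0$, Theorem 1 gives a faster rate under position noise of any fixed size. The estimator in [5] is, however, much simpler to compute. Our condition $k>m/2+2$ is exactly the range in which the noise-free error bound $(\log n/n)^{(k-2)/m}$ of [1] is $o(n^{-1/2})$.

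For curves and hypersurfaces, the rate is the usual one for a derivative in nonparametric regression. For convex hypersurfaces, our model is close to estimation from noisy support function values [10, 12]. The main new phenomena occur when $m\ge2$ and $c\ge2$.

It is known that differential information can lower the effective dimension of a regression problem. Hall and Yatchew [13] show this for observed derivatives. Doumèche [9] obtains minimax $L^2$ rates under known elliptic and hyperbolic equations with constant coefficients. Here the loss is pointwise, and the constraint is a system whose coefficients are variable, finitely smooth and estimated from the sample. It may also change type.

## 4 Applications

Mean and sectional curvatures are polynomials in the $A_\alpha$, and (2.6) is bounded. The upper bounds below therefore hold for these curvatures too.

### 4.1 Generic Submanifolds

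**Corollary 1.** *For each $(m,c)$, the following rates hold on an open dense set of $H$.*

| Case | Order of $R_n(H)$ |
|---|---|
| $m=1$ or $c=1$ | $\varrho_m(n)$ |
| $c=2$, and $H_1^{-1}H_2$ has a real eigenvalue | $\varrho_1(n)$ |
| $c=2$, and $H_1^{-1}H_2$ has no real eigenvalue | $1/n$ |
| $m\ge2$ and $c\ge3$ | $1/n$ |

*Proof.* If $m=1$ or $c=1$, every nondegenerate $H$ is semisimple with $\nu=m$. If $c=2$, then generically $H_1$ is invertible and $H_1^{-1}H_2$ has distinct complex eigenvalues. Such an $H$ is semisimple. It has $\nu=1$ if some eigenvalue is real, and $\nu=0$ otherwise.

For fixed unit vectors $v$ and $\eta$, the condition $v\in V_\eta$ imposes $m(c-1)$ independent linear equations on $H$. The pair $(v,\eta)$ has $m+c-2$ parameters. So the closed semialgebraic set $\{\nu\ge1\}$ has codimension at least $(m-1)(c-2)$, which is positive in the last row. ∎

### 4.2 Surfaces

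For $m=2$, the span of the forms $H_\alpha$ is linearly equivalent to one of the spaces below. The three types of two-dimensional span contain zero, two or one lines of singular forms, respectively. Theorem 1 covers every case.

| Span | $\nu$ | Order of $R_n(H)$ | For $k=4$ |
|---|---|---|---|
| $x^2,\ xy,\ y^2$ | 0 | $1/n$ | $n^{-1}$ |
| $x^2-y^2,\ xy$ | 0 | $1/n$ | $n^{-1}$ |
| $x^2,\ y^2$ | 1 | $\varrho_1(n)$ | $n^{-4/7}$ |
| $x^2,\ xy$ | 1 | $\varrho_{3/2}(n)$, up to logarithms | $n^{-8/15+o(1)}$ |
| $x^2+y^2$ or $x^2-y^2$ | 2 | $\varrho_2(n)$ | $n^{-1/2}$ |
| $x^2$ or $0$ | 2 | at best logarithmic | $\gtrsim(\log n)^{-4}$ |

For example, the complex parabola $\{(z,z^2)\}$ and the torus $\mathbb S^1\times\mathbb S^1$ are both surfaces in $\mathbb R^4$. Near the first, curvature can be estimated at the parametric rate. Near the second, the rate is that of a plane curve.

## 5 Discussions and Future Works

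With exact tangent spaces, the cost of position noise is set by the deformations that preserve the Gauss image. Theorem 1 computes this cost for generic submanifolds and classifies the cases for surfaces. Several questions remain.

**Remaining Rates.** For $m\ge3$ and nondegenerate $H$ that is not semisimple, with $\nu\ge1$, we only place the effective dimension between $\nu$ and $m$. The parabolic case has a logarithmic gap. In the degenerate case we prove only a lower bound. We do not treat $k\le m/2+2$.

**Global and Inexact Data.** Our model is a single patch, and the estimator uses the parameters of the class. On a closed manifold, distant points may share a tangent space, which leads to a mixture of regressions. Noise in the tangent spaces is a further natural extension.

**Computation.** Problem (2.5) is convex, but it contains a supremum over a function space. We make no claim about its running time and report no numerical experiments.

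## Appendix A. The Parabolic Case

We prove a trace estimate for a system of mixed type. A loss of one quarter of a derivative is familiar from Tataru's trace estimates for smooth wave equations [16]. The rescaling in Step 2 adapts an idea of Koch, Tataru and Zworski [14]. We give a direct proof because our coefficients have only two derivatives and may vanish arbitrarily.

Let $a$ be a real function on $\Sigma=\mathbb R\times[-2\gamma,2\gamma]$ such that $a$ and $a_y$ are bounded in $C^1$. Let $p,q\in C^1_c(\mathbb R^2)$ be real and supported in $|y|\le\gamma$. Define $f$, $g$ and $\mathcal N$ by
$$p_y=q_x+f,\qquad q_y=ap_x+g,\qquad \mathcal N=\|p\|+\|q\|+\|f\|+\|g\|. \tag{A.1}$$
Here $\|\cdot\|$ is the norm of $L^2(\mathbb R^2)$. We write $\|\cdot\|_x$ for the $L^2$ norm in $x$ at fixed $y$.

**Proposition 2.** *For $\kappa\in C_c^1(\mathbb R)$ and $0<h\le1$,*
$$\Big|\int\kappa(x)\,(p,q)(x,0)\,dx\Big|\lesssim h^{-3/4}\big(\|\kappa\|_{L^1}+h\|\kappa'\|_{L^1}\big)\mathcal N. \tag{A.2}$$
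*The constant depends only on $\gamma$ and the bounds for $a$.*

*Proof.* Let $\Pi_\lambda$, $\lambda=1,2,4,\dots$, be a smooth Littlewood–Paley decomposition in $x$. It suffices to prove
$$\sup_x|\Pi_\lambda(p,q)(x,0)|\lesssim\lambda^{3/4}\mathcal N. \tag{A.3}$$
Indeed, the part of $\kappa$ at frequency $\lambda$ has $L^1$ norm $O(\|\kappa\|_{L^1})$, and also $O(\lambda^{-1}\|\kappa'\|_{L^1})$ if $\lambda>1$. Summing separately over $\lambda\le1/h$ and $\lambda>1/h$ gives (A.2).

By integration by parts and Schur's test, $[\Pi_\lambda,a]\partial_x$ is bounded on $L^2$ uniformly in $\lambda$. Thus $\Pi_\lambda(p,q)$ satisfies (A.1) with all four norms $O(\mathcal N)$. From now on $p,q$ denote these localized functions. For bounded $\lambda$, (A.1) gives $\|p_y\|+\|q_y\|\lesssim\mathcal N$, and (A.3) follows from Bernstein's inequality. So assume $\lambda$ is large. Let $\mathsf I$ be a smooth real skew-adjoint Fourier multiplier, supported at frequencies comparable to $\lambda$, that equals $\partial_x^{-1}$ on the frequency support of $\Pi_\lambda$.

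**Step 1. Assume that $|a|\gtrsim1$ throughout $\Sigma$, or that $|a_y|\gtrsim1$ throughout $\Sigma$.**

Put $E(y)=\int(q^2+ap^2)\,dx$ and $V(y)=\int p\,\mathsf Iq\,dx$. From (A.1),
$$E'=\int\big(a_yp^2-2a_xpq+2qg+2apf\big)dx,\qquad 2\|q\|_x^2=E-V'+e, \tag{A.4}$$
where $e=\int(f\,\mathsf Iq+a_xp\,\mathsf Ip-g\,\mathsf Ip)\,dx$. Hence $|E|\lesssim\mathcal N^2$ and $\int|e|\,dy\lesssim\lambda^{-1}\mathcal N^2$.

Let $M=\max_y\|p\|_x$, attained at $y_0$. We claim that $M\lesssim\lambda^{1/4}\mathcal N$. The bound on $E$ then gives the same estimate for $\|q\|_x$, and Bernstein's inequality gives (A.3). To prove the claim we may assume $M\ge\lambda^{1/4}\mathcal N$.

Let $\tau=\lambda^{-3/4}$, and let $\chi(y)$ be a cutoff at scale $\tau$ equal to one on $|y-y_0|\le\tau$. Multiply the second identity in (A.4) by $\chi^2$ and integrate by parts. Since $|V|\lesssim\lambda^{-1}M\|q\|_x$,
$$\|\chi q\|^2\lesssim\tau\mathcal N^2+\lambda^{-1}\tau^{-1/2}M\|\chi q\|.$$
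Thus $\|\chi q\|^2\lesssim\lambda^{-2}M^2/\tau$, and (A.1) gives $\|\chi p_y\|^2\lesssim M^2/\tau$.

Take $T=b\tau$ with a small constant $b$. By Cauchy–Schwarz, $\|p(\cdot,y)-p(\cdot,y_0)\|_x\le M/2$ whenever $|y-y_0|\le2T$. Write $\bar p(x,t)=T^{-1}\int_t^{t+T}p(x,y)\,dy$. It follows that
$$\|\bar p\|^2\ge TM^2/4 .$$
The claim therefore follows from
$$\|\bar p\|^2\lesssim\lambda^{-1/4}\mathcal N^2. \tag{A.5}$$

If $|a|\gtrsim1$, average the second equation in (A.1) over $[t,t+T]$ and replace $a(x,y)$ by $a(x,t)+O(T)$. This gives $\lambda\|\bar p\|\lesssim(T^{-1}+\lambda T)\mathcal N$, which implies (A.5).

If $|a_y|\gtrsim1$, let $\mathsf H$ be principal value convolution in $y$ with $y^{-1}(1-|y|/T)_+$. This operator is skew-adjoint and bounded on $L^2$ uniformly in $T$. Pair the first equation in (A.1) with $\mathsf Hq_x$ and the second with $\mathsf Hp_x$, and add. The terms containing $y$-derivatives cancel, and $\langle q_x,\mathsf Hq_x\rangle=0$. Therefore
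$$|\langle ap_x,\mathsf Hp_x\rangle|\lesssim\lambda\mathcal N^2 .$$
On the other hand, symmetrization gives
$$\begin{aligned}\langle ap_x,\mathsf Hp_x\rangle&=\frac12\iiint\frac{a(x,y)-a(x,y')}{y-y'}\Big(1-\frac{|y-y'|}T\Big)_+p_x(x,y)\,p_x(x,y')\\&=\frac T2\iint a_y\,\bar p_x^{\,2}+O(T^2\lambda^2\mathcal N^2).\end{aligned}$$
For the last equality, write the triangular kernel as $T^{-1}\int\mathbf 1_{[t,t+T]}(y)\mathbf 1_{[t,t+T]}(y')\,dt$, and the difference quotient as $a_y(x,t)+O(T)$. Since $a_y$ has constant sign, $\|\bar p\|^2\lesssim((\lambda T)^{-1}+T)\mathcal N^2$. This proves (A.5), and hence (A.2) under the assumption of Step 1.

**Step 2. General $a$.**

Let $\kappa$ be a smooth probability density at scale $h=b/\lambda$, supported in $[-h,h]$. For small $b$, Bernstein's inequality gives $\sup_x|p|\le2\sup_x|\kappa*p|$, and likewise for $q$. After a translation in $x$, it is enough to prove
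$$\Big|\int\kappa\,(p,q)(x,0)\,dx\Big|\lesssim\lambda^{3/4}\mathcal N. \tag{A.6}$$
For a large constant $K$, put
$$\ell^2=|a(0,0)|+a_y(0,0)^2+K/\lambda,\qquad\omega=\big(1+x^2/\ell^4+y^2/\ell^2\big)^{-1/2}.$$
Since $|a|\lesssim\ell^2+|x|+y^2$, we have $\omega^2|a|\lesssim\ell^2$. Also $\omega(x,y)/\omega(x',y)\le1+\lambda|x-x'|$. So convolution in $x$ with a Schwartz kernel at scale $1/\lambda$ is uniformly bounded for the norms $\|\omega\,\cdot\|$ and $\|\omega^2\,\cdot\|$.

Expand $0=\iint\partial_y(\omega^2p\,\mathsf Iq)$, using $p_y=q_x+f$ and $\mathsf Iq_y=\mathsf I\partial_x(ap)+\mathsf I(g-a_xp)$. Integrating the $q_x$ term by parts, we obtain
$$\|\omega q\|^2\lesssim\frac{\|\omega q\|^2}{\lambda\ell^2}+\frac{\mathcal N\|\omega q\|}{\lambda\ell}+(\ell^2+\lambda^{-1})\mathcal N^2 ,$$
with a constant independent of $K$. For large $K$ this yields
$$\|\omega q\|\lesssim\ell\mathcal N. \tag{A.7}$$

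Suppose first that $\ell^2\le2K/\lambda$. Then (A.1) and (A.7) give $\|(\omega p)_y\|\lesssim\lambda^{1/2}\mathcal N$ and $\|(\omega q)_y\|\lesssim\lambda\mathcal N$. Apply $\sup_y\|v\|_x^2\le2\|v\|\|v_y\|$ to $v=\omega p$ and $v=\omega q$. Both have $L^2$ norm $O(\lambda^{1/4}\mathcal N)$ on the line $y=0$. Since $\|\kappa/\omega\|_x\lesssim\lambda^{1/2}$ there, (A.6) follows.

Suppose instead that $\ell^2>2K/\lambda$. Then $\ell\lesssim1$ independently of $K$. Rescale by
$$(\tilde p,\tilde q,\tilde a)(x,y)=(p,\ \ell^{-1}q,\ \ell^{-2}a)(\ell^2x,\ell y).$$
The system (A.1) keeps its form, with sources $\ell f$ and $g$. The derivatives $\tilde a_x$, $\tilde a_{xy}$ and $\tilde a_{yy}$ are uniformly bounded, and
$$\tfrac12\le|\tilde a(0,0)|+\tilde a_y(0,0)^2\le1 .$$
So one of the assumptions of Step 1 holds on a square of fixed size about the origin.

Cut $(\tilde p,\tilde q)$ off inside half of this square. Extend the coefficient to a strip as $\tilde a(\beta(x),y)$, where the fixed smooth function $\beta$ takes values in the side of the square and is the identity on the support of the cutoff. By (A.7), the new value of $\mathcal N$ is $O(\ell^{-3/2}\mathcal N)$. The rescaled test function has width $h/\ell^2\le1/K$, so for large $K$ the cutoff equals one on its support. Step 1, in the form (A.2), bounds the left side of (A.6) by
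$$C(h/\ell^2)^{-3/4}\ell^{-3/2}\mathcal N=Ch^{-3/4}\mathcal N .\qquad∎$$

*Proof of Lemma 5.* Use linear coordinates $(x,y)$ as in Definition 1, and transform $\psi$ as a vector field. When $J=H$, two linear combinations of the entries of $\mathcal L\psi$ are $\psi^2_y-\psi^1_x$ and $\psi^1_y$. Exchange the two components of $\psi$. For $J=H+O(\varepsilon)$ we can still solve for $\psi_y$:
$$\psi_y=\Gamma\psi_x+O(|\mathcal L\psi|),\qquad\Gamma=\begin{pmatrix}0&1\\0&0\end{pmatrix}+O(\varepsilon).$$
The matrix $\Gamma$ is bounded in $C^2$, because $m=2$ forces $k\ge4$.

Let $\vartheta=\frac12\operatorname{tr}\Gamma$. On a fixed neighborhood of the origin, solve $X_y=-\vartheta(X,y)$ with $X(x,0)=x$. Then $\tilde\psi(x,y)=\psi(X(x,y),y)$ satisfies
$$\tilde\psi_y=\widetilde\Gamma\tilde\psi_x+O(|\mathcal L\psi|),\qquad\widetilde\Gamma=X_x^{-1}\,(\Gamma-\vartheta I)(X,y).$$
The matrix $\widetilde\Gamma$ is trace-free, so $\widetilde\Gamma^2=aI$ with $a=-\det\widetilde\Gamma$. Since $\partial_y\log X_x=-\vartheta_x(X,y)$, both $a$ and $a_y$ are bounded in $C^1$.

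Let $p$ and $q$ be the first components of $\tilde\psi$ and $\widetilde\Gamma\tilde\psi$. They satisfy (A.1) with $f,g=O(|\psi|+|\mathcal L\psi|)$. After a cutoff, and an extension of $a$ as in Step 2, Proposition 2 applies with $\mathcal N\lesssim N(\psi)$.

Since $\widetilde\Gamma_{12}\gtrsim1$, we recover $\psi(x,0)$ from $(p,q)(x,0)$ near $x=0$ by multiplying by a matrix that is bounded in $C^1$. So (A.2) holds for $\psi(x,0)$ when $\kappa$ is supported near $0$. Take $\kappa=h^{-2}\kappa_0(x/h)$, where $\kappa_0$ has small support and $\int x^j\kappa_0=\mathbf 1_{\{j=1\}}$ for $0\le j<s$. Taylor's theorem gives
$$|\psi_x(0)|\lesssim h^{s-1}\|\psi\|_{C^s}+h^{-7/4}N(\psi).$$
The equation $\psi_y=\Gamma\psi_x+O(|\mathcal L\psi|)$ gives the same bound for $\psi_y(0)$. This is (S$_{3/2}$). ∎
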